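# Efficient Causal Estimation with (Some) Invalid Instruments and No Standard Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several candidate instruments are available, a causal response curve can be estimated even if some of them are invalid. Hartford et al. (2020) showed that the mode of an ensemble of black-box estimators, one per instrument, is consistent. Later methods match an oracle that knows the valid instruments, but they need the invalid ones to be well separated from the truth, and they need information about the noise level. We remove both requirements for ensembles of fitted functions whose valid errors are nearly orthogonal to the other errors. The fitted functions span a simplex, and the altitudes through the valid vertices nearly meet at the best affine combination of the whole ensemble. Our estimator finds this point from the fitted functions and a lower bound $V$ on the number of valid instruments. With $k$ candidates and $2V\ge k+2$, it satisfies a finite-sample oracle inequality with leading constant one, however large or small the violations are. The remainder has the optimal worst-case order, and the condition $2V\ge k+2$ cannot be weakened. The method also estimates its own loss, and it remains consistent under modal validity when orthogonality fails.

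## 1 Introduction

An instrumental variable (IV) makes it possible to learn a treatment effect from confounded data. Modern IV estimators return an entire function, which describes how the response varies with the treatment and the covariates (Newey and Powell, 2003; Hartford et al., 2017).

This function has a causal meaning only if the instrument is *valid*. It must move the treatment, share no hidden cause with the response, and have no direct effect on it. The last two conditions are hard to defend for any one candidate. In Mendelian randomization, for example, a genetic variant may act through several biological pathways.

With many candidates, it is enough that some unknown subset is valid. The ModeIV procedure of Hartford et al. (2020) fits one model per candidate and averages the $V$ predictions that lie closest together. It needs neither standard errors nor convergence rates. However, it discards information, and its authors ask how the lost efficiency might be recovered. The known answers first separate valid from invalid instruments, or smooth at a scale that separates them. Their guarantees fail when a violation is about as large as the sampling noise (Guo, 2023; Burman et al., 2026).

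This paper proposes AltitudeIV, which takes the same inputs as ModeIV but treats each fitted function as one vector. Estimation noise in high dimension tends to be nearly orthogonal to everything else. We measure the departure from orthogonality by a number $\varepsilon$, which the procedure does not need to know, and prove

$$
\|\hat f-f\|^2\le \min_{\sum_j w_j=1}\Big\|\sum_{j=1}^k w_j\hat f_j-f\Big\|^2+\frac{C\varepsilon^2s^2}{2V-k}.
$$

Here $f$ is the true function and $s$ is the largest error scale among the valid estimators. The benchmark chooses its weights knowing $f$ and may use invalid instruments, so it is at least as good as any weighting of the valid ones. We prove a matching lower bound and show that $2V\ge k+2$ is necessary. We also obtain a loss estimate and, for fixed violations, a central limit theorem with optimal weights.

## 2 Background on Instrumental Variables

Let $t$ be a treatment, $x$ a vector of covariates and $y$ a response. The target is $f(t,x)=\mathbb E[y\mid \mathrm{do}(t),x]$. With additive confounding, a valid instrument $z$ gives the equation $\mathbb E[y-f(t,x)\mid x,z]=0$, which an IV estimator solves approximately.

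Applying any such estimator to each of $k$ candidates gives functions $\hat f_1,\dots,\hat f_k$. We regard these and $f$ as elements of a real Hilbert space $H$, such as $L^2$ of a test distribution or the space of values on a grid. Let $\mathcal V$ and $\mathcal I$ be the sets of valid and invalid indices. Write

$$
e_j=\hat f_j-f,\qquad e(\gamma)=\sum_j\gamma_je_j\quad(\gamma\in\mathbb R^k).
$$

The vector $\gamma_A$ agrees with $\gamma$ on $A$ and is zero elsewhere. The analyst supplies an integer $V$ with $2\le V<k$ and $V\le|\mathcal V|$.

We say that **modal validity** holds if, as the sample size $n$ grows:

- each $\hat f_j$ converges almost surely to a limit $f_j$;
- $f_j=f$ exactly for $j\in\mathcal V$;
- no $V$ invalid instruments have the same limit.

Theorem 1 of Hartford et al. (2020) concerns one test point, so $H=\mathbb R$. It shows that ModeIV is consistent under modal validity. It also states a normal limit, whose variance formula treats the selected set as fixed and the estimators as uncorrelated. For functions, the last condition above is weaker than its pointwise form, because the limiting curves are allowed to cross.

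## 3 Related work

**Inference with invalid instruments.** Majority and plurality assumptions were developed for linear models (Kang et al., 2016; Hartwig et al., 2017). Guo et al. (2018) and Windmeijer et al. (2021) use standard errors to select the valid instruments and attain the oracle limit law. Two results for general ensembles are closest to ours. Wang et al. (2023) prove oracle equivalence for vectors of growing dimension, assuming that the nonzero biases are bounded away from zero. Burman et al. (2026) prove that a smoothed mode is asymptotically a weighted average of the valid estimators, provided its bandwidth lies between the noise level and the smallest bias. In both, efficient weights require variance estimates. Guo (2023) allows small violations and obtains uniformly valid intervals whose length has the parametric order. Our oracle inequality needs no separation, rate or variance estimate, and it has a stronger benchmark. It assumes near-orthogonality instead.

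**Ensemble models.** Oracle inequalities for aggregation usually rely on a trusted sample (Nemirovski, 2000; Tsybakov, 2003). Methods that borrow from biased estimators likewise start from one that is known to be unbiased (Green and Strawderman, 1991; Cheng et al., 2019; Blanchard et al., 2024). Here no member of the ensemble is known to be trustworthy. We use two older ideas. One is that uncorrelated errors reveal their sizes through pairwise disagreements (Grubbs, 1948), which Dror et al. (2017) apply to unsupervised ensembles. The other is that an independent noisy copy can replace a clean regression target (Lehtinen et al., 2018). Our problem adds an unknown subset of members whose errors are arbitrarily related to each other.

**Robust location estimation.** Geometric medians and related rules preserve the error rate of the good inputs up to a constant factor (Minsker, 2015; Hsu and Sabato, 2016). Our first step is minimum-diameter averaging (El Mhamdi et al., 2018), and its analysis is standard. The simplex geometry of high-dimensional noise is described by Hall et al. (2005). The link between orthogonal vectors and concurrent altitudes is classical (Edmonds et al., 2005). What we add is a robust estimator built on this link, with sharp stability bounds.

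## 4 AltitudeIV

**Definition.** The errors are *$\varepsilon$-orthogonal*, with scales $s_j>0$ for $j\in\mathcal V$, if for every $\gamma\in\mathbb R^k$,

$$
\big|\|e(\gamma)\|^2-Q(\gamma)\big|\le\varepsilon Q(\gamma),
\qquad Q(\gamma)=\sum_{j\in\mathcal V}\gamma_j^2s_j^2+\|e(\gamma_{\mathcal I})\|^2. \tag{1}
$$

When $\varepsilon=0$, each valid error has length $s_j$ and is orthogonal to all other errors. The invalid errors may have any lengths and any angles between them. Condition (1) concerns the realized errors and involves no distribution. Section 5 verifies it in two models.

Let $\mathcal A$ be the affine hull of $\hat f_1,\dots,\hat f_k$. Let $a_j$ be the distance from $\hat f_j$ to the affine hull of the other estimates. Let $P_j$ be the orthogonal projection onto the span of the differences $\hat f_i-\hat f_l$ with $i,l\ne j$. For $g\in\mathcal A$ and $T\subseteq\{1,\dots,k\}$, define

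$$
\rho_j(g)=\frac{P_j(\hat f_j-g)}{a_j},\qquad
\Phi(g,T)=\max_{\sum c_j^2\le1}\Big\|\sum_{j\in T}c_j\rho_j(g)\Big\|.
$$

Thus $\|\rho_j(g)\|$ is the distance from $g$ to the altitude through $\hat f_j$, divided by the length of that altitude. If $a_j=0$, we treat $\|\rho_j\|$ and every score $\Phi$ involving $j$ as infinite.

The procedure has three steps. Ties are broken by any measurable rule.

1. Find a set $T_0$ of $V$ estimates with the smallest diameter $D$, and let $\bar f$ be their average. If $2V\ge k+2$, let $\mathcal T$ contain all sets of size $V$. Otherwise let $\mathcal T=\{T_0\}$.
2. Choose $(\tilde f,\tilde T)$ to minimize $\Phi$ over $\mathcal A\times\mathcal T$. If all scores are infinite, set $\tilde f=\bar f$.
3. Return the point $\hat f$ closest to $\tilde f$ in the ball of radius $2D$ around $\bar f$. Write $\hat f=\sum_j\hat w_j\hat f_j$ with $\sum_j\hat w_j=1$. Also return $\hat R$, the median of $\hat w_j(1-\hat w_j)a_j^2$ over the indices that appear in $\mathcal T$.

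To see why this works, let $f^*$ be the projection of $f$ onto $\mathcal A$. If $e_j$ is orthogonal to the other errors, then $P_j(\hat f_j-f^*)=P_je_j=0$. Every valid altitude therefore passes through $f^*$, and Step 2 looks for a point where $V$ altitudes nearly meet. Step 3 protects the estimate when orthogonality fails. If $H=\mathbb R$, at most one $a_j$ is positive, and the procedure returns the ModeIV average.

Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Suppose at least $V$ instruments are valid.*

1. *(Robustness) If $T_0$ contains a valid instrument, as it must when $V>k/2$, then $\|\hat f-f\|\le7\max_{j\in\mathcal V}\|e_j\|$. Under modal validity, almost surely $T_0\subseteq\mathcal V$ for all large $n$, and $\hat f\to f$.*

*Suppose also that the errors are $\varepsilon$-orthogonal with $\varepsilon\le1/2$, and that one of the following holds:*

- *(a) $2V\ge k+2$. In this case put $\ell=V+|\mathcal V|-k-1$.*
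- *(b) $2V<k+2$, $V\ge3$ and $T_0\subseteq\mathcal V$. In this case put $\ell=V-2$.*

*Let $s=\max_{j\in\mathcal V}s_j$, and let $1/r$ be the sum of the $\ell$ smallest values of $s_j^{-2}$, $j\in\mathcal V$, so that $r\le s^2/\ell$. Then:*

2. *(Oracle inequality)*
$$
\|\hat f-f\|^2\le\min_{g\in\mathcal A}\|g-f\|^2+C\varepsilon^2r.
$$
3. *(Loss estimate)*
$$
\big|\hat R-\|\hat f-f\|^2\big|\le C\varepsilon s\sqrt r.
$$

All proofs are in the appendix.

To interpret the bound, define for nonempty $A\subseteq\mathcal V$

$$
s_A^2=\Big(\sum_{j\in A}s_j^{-2}\Big)^{-1},\qquad w^A_j=\frac{s_A^2}{s_j^2}\,\mathbf 1\{j\in A\}. \tag{2}
$$

By (1), the best affine combination of the valid estimators has loss between $(1-\varepsilon)s_{\mathcal V}^2$ and $(1+\varepsilon)s_{\mathcal V}^2$. Suppose $k$ is fixed and the valid scales are comparable. Then the loss of AltitudeIV is at most $1+O(\varepsilon^2)$ times this oracle loss. It can also be smaller. If two invalid estimators have biases $b$ and $2b$, then twice the first minus the second is unbiased, and the benchmark in part 2 may use that combination.

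In the same regime, part 3 gives confidence balls. Since $T_0$ contains a valid index, (1) gives $D^2\ge\frac12\min_{\mathcal V}s_j^2$. So for any fixed $\eta>0$, the ball around $\hat f$ with squared radius $\hat R+\eta D^2$ contains $f$ once $\varepsilon$ is small enough.

For fixed violations, the weights reveal the valid set and give a normal limit at a test point.

**Corollary 2.** *Fix $k$ and $V\ge3$. Assume modal validity, with the biases $f_j-f$, $j\in\mathcal I$, linearly independent. Suppose (1) holds with $\varepsilon\to0$ in probability and $s_j=\sigma_j\omega_n$, for constants $\sigma_j>0$ and some rate $\omega_n\to0$. Then $\hat w\to w$ in probability, where $w_j\propto\sigma_j^{-2}$ on $\mathcal V$ and $w_j=0$ on $\mathcal I$.*

*Suppose further that at a test point, $(e_j(t,x)/\omega_n)_{j\in\mathcal V}\Rightarrow N(0,\Sigma)$ and $e_j(t,x)=O_P(1)$ for $j\in\mathcal I$. Then*

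$$
\big(\hat f(t,x)-f(t,x)\big)/\omega_n\Rightarrow N\Big(0,\sum_{i,j\in\mathcal V}w_iw_j\Sigma_{ij}\Big).
$$

The next theorem shows that part 2 is sharp. An *aggregator* is any map $H^k\to H$. An *instance* consists of $f$, an ensemble, and a set $\mathcal V$ of at least $V$ indices. The *excess loss* of an output $g$ is $\|g-f\|^2-\|f^*-f\|^2$.

**Theorem 3.** *Let $\dim H\ge k+1$.*

1. *Let $2V\ge k+2$, $0<\varepsilon\le1/2$ and $s>0$. Every aggregator, even one that knows $\varepsilon$ and $s$, has excess loss at least*
$$
\frac{\varepsilon^2s^2}{108\,(2V-k)}
$$
*on some $\varepsilon$-orthogonal instance whose valid scales all equal $s$.*
2. *Let $V\ge3$ and $2V\le k+1$. Let $\psi$ be continuous at zero with $\psi(0)=0$. No aggregator has excess loss at most $\psi(\varepsilon)\max_{\mathcal V}s_j^2$ on all $\varepsilon$-orthogonal instances for all $\varepsilon\in[0,1/2]$.*

In case (a), $\ell\ge(2V-k)/2$. The minimax excess loss is therefore of order $\varepsilon^2s^2/(2V-k)$, and AltitudeIV attains it without knowing $\varepsilon$ or $s$.

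Step 2 solves one convex problem for each $T\in\mathcal T$, which is expensive for large $k$. A variant runs in polynomial time, given the inner products of the fitted functions, and has a larger remainder.

**Proposition 4.** *Let $2V\ge k+2$. For each pair $i\ne j$ with $a_i,a_j>0$, let $g_{ij}$ minimize $\|\rho_i(g)\|^2+\|\rho_j(g)\|^2$ over $\mathcal A$. In Step 2, choose the $g_{ij}$ that minimizes the $V$-th smallest of $\|\rho_1(g_{ij})\|,\dots,\|\rho_k(g_{ij})\|$, or choose $\bar f$ if there is no such pair. Then Theorem 1 holds with $s^2$ in place of $r$.*

## 5 Examples

We verify (1) analytically in two settings. The first allows arbitrary invalid estimates and growing $k$. In the second, all estimators are fitted on the same non-Gaussian sample.

### 5.1 Gaussian errors with unknown covariances

**Proposition 5.** *Let $2V\ge k+2$. Suppose the valid errors are independent centered Gaussian vectors, jointly independent of the invalid estimates. Suppose the covariance of $e_j$ has trace $s_j^2$ and operator norm at most $s_j^2/d$, where $d\ge6000k$. Then the expected excess loss of AltitudeIV is at most $Cks^2/(\ell d)$.*

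*Conversely, if $H=\mathbb R^d$ and all $k$ estimates are independent $N(f,s^2I/d)$, then every estimator has worst-case expected excess loss at least $(1-1/k)s^2/d$.*

When $V\ge2k/3$, the upper bound is $Cs^2/d$. Invalid instruments and unknown, unequal covariances then change the optimal remainder by at most a constant factor. They do not affect the leading term.

### 5.2 Mendelian randomization

Consider a version of the Mendelian randomization model of Hartford et al. (2020), with strata $x\in\{1,\dots,p\}$ and $n$ observations in each:

$$
t=\alpha^\top z+\nu,\qquad y=\beta(x)t+\delta(x)^\top z+u.
$$

The vectors $(z,\nu,u)$ are independent draws from a fixed bounded distribution. The coordinates of $z$ are independent, with mean zero and variance one. The pair $(\nu,u)$ is centered, is independent of $z$, and has nonsingular covariance. The number $k$ and the coefficients $\alpha_j\ne0$ are fixed. Valid instruments have $\delta_j\equiv0$. The other direct effects are uniformly bounded and may depend on $x$, $n$ and $p$ in any way.

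Within each stratum, regress $y$ and $t$ on $z$, and let $\hat f_j(x)$ be the ratio of the two $j$-th coefficients. The target is $f=\beta$, with norm $\|g\|^2=p^{-1}\sum_xg(x)^2$.

**Proposition 6.** *If $p\to\infty$ and $(\log p)/n\to0$, then (1) holds with $\varepsilon\to0$ in probability. If also $2V\ge k+2$, then uniformly over the direct effects,*

$$
\|\hat f-\beta\|^2\le(1+o_P(1))\,\frac{\operatorname{Var}(u)}{n\sum_{j\in\mathcal V}\alpha_j^2}.
$$

The fraction is the asymptotic variance of two-stage least squares within a stratum when the valid instruments are known. The result includes direct effects of order $n^{-1/2}$, which separation assumptions exclude.

## 6 Discussion and Limitations

An ensemble of fitted functions carries more information than its values at one point. Under near-orthogonality, its geometry determines the best weights and the resulting loss, so efficiency does not require deciding which instruments are valid.

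The efficiency results depend on (1). This condition requires $\dim H\ge|\mathcal V|$, so we obtain nothing new for a single scalar effect. It can also fail if the valid estimators are strongly correlated or are dominated by regularization bias. If they share a bias $b$ and (1) holds around $f+b$, the theorem applies to that shifted target. Part 1 holds whether or not (1) does.

When $2V<k+2$, our oracle inequality needs $T_0\subseteq\mathcal V$, which modal validity ensures only in large samples. Theorem 3 shows that some additional condition is unavoidable there. Our constants are large and have not been optimized, and we have run no experiments. We do not know whether the optimal remainder is attainable in polynomial time.

## Broader Impact

More precise estimates of heterogeneous effects could benefit studies in medicine and economics. The guarantees here still rest on assumptions about the instruments and the fitted models. In particular, a bias shared by the whole ensemble cannot be seen in its geometry, so a small $\hat R$ is not by itself evidence for a causal claim.

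## A Appendix

### A.1 Proof of Theorem 1

**Part 1.** Put $M=\max_{\mathcal V}\|e_j\|$. Since there are $V$ valid estimates, $D\le2M$. If $j\in T_0$ is valid, then

$$
\|\hat f-f\|\le\|\hat f-\bar f\|+\|\bar f-\hat f_j\|+\|e_j\|\le2D+D+M\le7M.
$$

Under modal validity, $M\to0$ and hence $D\to0$. A set of size $V$ that is not contained in $\mathcal V$ has two members with different limits, so its diameter has a positive limit. There are finitely many such sets. Thus eventually $T_0\subseteq\mathcal V$, and $\hat f\to f$.

**Notation for parts 2 and 3.** For a set of indices $A$, let

$$
L_A=\Big\{e(\gamma):\sum_j\gamma_j=0,\ \gamma_A=0\Big\},
$$

and let $P_A$ be the projection onto $L_A$. Then $P_{\{j\}}=P_j$. Write $L=L_\emptyset$ and $P=P_\emptyset$. The space $L$ is parallel to $\mathcal A$, so $f-f^*\perp L$. Let $\mathbf 1_j$ be the $j$-th coordinate vector.

Let $Q(\gamma,\gamma')$ be the symmetric bilinear form of $Q$, and put

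$$
K(\gamma,\gamma')=\langle e(\gamma),e(\gamma')\rangle-Q(\gamma,\gamma').
$$

Applying (1) to $\lambda\gamma\pm\gamma'/\lambda$ gives $4|K(\gamma,\gamma')|\le2\varepsilon(\lambda^2Q(\gamma)+Q(\gamma')/\lambda^2)$. Taking the infimum over $\lambda>0$, and using $\varepsilon\le1/2$ in (1), we get

$$
|K(\gamma,\gamma')|\le\varepsilon\sqrt{Q(\gamma)Q(\gamma')},\qquad
\tfrac12Q(\gamma)\le\|e(\gamma)\|^2\le\tfrac32Q(\gamma). \tag{3}
$$

For $j\in\mathcal V$, subtract from $\hat f_j$ its projection onto the affine hull of the other estimates. The result has the form $e(\gamma^j)$, where $\gamma^j_j=1$ and $\sum_i\gamma^j_i=0$. It has norm $a_j$ and is orthogonal to $L_{\{j\}}$. By (3),

$$
s_j^2\le Q(\gamma^j)\le2a_j^2. \tag{4}
$$

In particular, $a_j>0$. If $\sum_i\gamma_i=0$, then $e(\gamma-\gamma_j\gamma^j)\in L_{\{j\}}$, and therefore

$$
P_je(\gamma)=e(\gamma-\gamma_j\gamma^j),\qquad
\langle e(\gamma),e(\gamma^j)\rangle=\gamma_ja_j^2,\qquad
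|\gamma_j|a_j\le\|e(\gamma)\|. \tag{5}
$$

The first lemma shows that the valid altitudes nearly meet at $f^*$.

**Lemma 7.** *For every $T\subseteq\mathcal V$, $\Phi(f^*,T)\le4\varepsilon$.*

*Proof.* Take a unit vector $e(\gamma)\in L$ with $\sum_i\gamma_i=0$, so that $Q(\gamma)\le2$. For $j\in T$ we have $\rho_j(f^*)=P_je_j/a_j$. Also $Q(\mathbf 1_j,\gamma-\gamma_j\gamma^j)=0$, because the second argument has $j$-th coordinate zero. By (5),

$$
\langle\rho_j(f^*),e(\gamma)\rangle
=\frac{\langle e_j,P_je(\gamma)\rangle}{a_j}
=\frac{K(\mathbf 1_j,\gamma)}{a_j}-\frac{\gamma_jK(\mathbf 1_j,\gamma^j)}{a_j}.
$$

Let $\sum_Tc_j^2\le1$. By (3) and (4),

$$
\Big|K\Big(\sum_T\frac{c_j}{a_j}\mathbf 1_j,\gamma\Big)\Big|
\le\varepsilon\Big(\sum_T\frac{c_j^2s_j^2}{a_j^2}\Big)^{1/2}\sqrt{Q(\gamma)}\le2\varepsilon
$$

and

$$
\sum_T\frac{|c_j\gamma_jK(\mathbf 1_j,\gamma^j)|}{a_j}
\le\sqrt2\,\varepsilon\sum_T|c_j\gamma_j|s_j\le\sqrt2\,\varepsilon\sqrt{Q(\gamma)}\le2\varepsilon.
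$$

Since $\sum_Tc_j\rho_j(f^*)\in L$, its norm is at most $4\varepsilon$. ∎

The second lemma shows that two groups of valid altitudes determine a point, provided a third valid group exists.

**Lemma 8.** *Let $A_1,A_2,A_3\subseteq\mathcal V$ be disjoint and nonempty, and let $g\in\mathcal A$. If $\Phi(g,A_1)\le\eta$ and $\Phi(g,A_2)\le\eta$, then*

$$
\|g-f^*\|\le11(\eta+4\varepsilon)\max(s_{A_1},s_{A_2},s_{A_3}).
$$

*Proof.* Put $\Delta=g-f^*\in L$ and $\eta'=\eta+4\varepsilon$, and let $S$ be the maximum in the statement. By symmetry, assume $s_{A_1}\ge s_{A_2}$. Since $P_j\Delta/a_j=\rho_j(f^*)-\rho_j(g)$, Lemma 7 gives, for all coefficients $c$,

$$
\Big\|\sum_{j\in A_q}\frac{c_jP_j\Delta}{a_j}\Big\|\le\eta'\Big(\sum_{j\in A_q}c_j^2\Big)^{1/2},\qquad q=1,2. \tag{6}
$$

The weights in (2) sum to one and satisfy $Q(w^A)=s_A^2$. For $j\in A_1$, the point $f+e(w^{A_2})$ is an affine combination of estimates other than $\hat f_j$. Hence

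$$
a_j^2\le\|e_j-e(w^{A_2})\|^2\le\tfrac32(s_j^2+s_{A_2}^2).
$$

It follows that

$$
\sum_{j\in A_1}(w_j^{A_1}a_j)^2\le\tfrac32(s_{A_1}^2+s_{A_2}^2)\le3s_{A_1}^2.
$$

Exchanging the two groups in the first inequality gives the same bound for $\sum_{j\in A_2}(w_j^{A_2}a_j)^2$.

Use $c_j=w_j^{A_q}a_j$ in (6) and apply $P_{A_q}$. Since $P_{A_q}P_j=P_{A_q}$ for $j\in A_q$, we obtain

$$
\|P_{A_q}\Delta\|\le\sqrt3\,\eta's_{A_1},\qquad q=1,2. \tag{7}
$$

Now write $\Delta=e(\gamma)$ with $\sum_j\gamma_j=0$, and set

$$
\tau=\sum_{j\in A_1}\gamma_j,\qquad \Delta'=e(\gamma_{A_1}-\tau w^{A_3}).
$$

Then $\Delta'\in L_{A_2}$ and $\Delta-\Delta'\in L_{A_1}$. By Cauchy–Schwarz, $\tau^2\le Q(\gamma_{A_1})/s_{A_1}^2$. Also $Q(\gamma_{A_1})\le Q(\gamma)\le2\|\Delta\|^2$. Thus

$$
\|\Delta'\|^2\le\tfrac32\big(Q(\gamma_{A_1})+\tau^2s_{A_3}^2\big)\le6\|\Delta\|^2S^2/s_{A_1}^2.
$$

Combining this with (7),

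$$
\begin{aligned}
\|\Delta\|^2&=\langle P_{A_2}\Delta,\Delta'\rangle+\langle P_{A_1}\Delta,\Delta-\Delta'\rangle\\
&\le\sqrt3\,\eta's_{A_1}\big(2\|\Delta'\|+\|\Delta\|\big)
\le\sqrt3(2\sqrt6+1)\,\eta'S\|\Delta\|.
\end{aligned}
$$

Finally, $\sqrt3(2\sqrt6+1)<11$. ∎

**Part 2.** In both cases (a) and (b), the following hold:

- $\ell\ge1$ and $|\mathcal V|\ge\ell+2$, where case (a) uses $V<k$;
- some member of $\mathcal T$ is contained in $\mathcal V$;
- every member of $\mathcal T$ contains at least $\ell+1$ valid indices.

By Lemma 7 and the second fact, $\Phi(\tilde f,\tilde T)\le4\varepsilon$.

Choose $\ell+1$ valid indices in $\tilde T$, and order them so that their precisions $s_j^{-2}$ are $\pi_1\ge\dots\ge\pi_{\ell+1}$. Assign them in rotation to $A_1,A_2,A_3$. The total precision of $A_q$ is then at least $\frac13\sum_{i\ge q}\pi_i$. Add one further valid index to $A_3$.

Each group now has precision at least one third of a sum of $\ell$ distinct valid precisions. Hence $s_{A_q}^2\le3r$ for $q=1,2,3$. Since $A_1,A_2\subseteq\tilde T$, Lemma 8 gives

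$$
\|\tilde f-f^*\|\le88\varepsilon\sqrt{3r}.
$$

It remains to check Step 3. The set $T_0$ contains a valid index $i$. For any other $j\in T_0$,

$$
Q(\mathbf 1_i)+Q(\mathbf 1_j)=Q(\mathbf 1_i-\mathbf 1_j)\le2D^2.
$$

By (3), $\|e_j\|^2\le3D^2$ for all $j\in T_0$. Since $\bar f\in\mathcal A$, this gives $\|f^*-\bar f\|\le\|f-\bar f\|\le2D$. So the ball in Step 3 contains $f^*$, and projecting onto it cannot increase the distance to $f^*$:

$$
\|\hat f-f^*\|\le88\varepsilon\sqrt{3r}. \tag{8}
$$

The point $\hat f$ lies on the segment from $\bar f$ to $\tilde f$, so it belongs to $\mathcal A$. Thus $\|\hat f-f\|^2=\|f^*-f\|^2+\|\hat f-f^*\|^2$, which proves part 2.

**Part 3.** Write $f^*-f=e(w^*)$ with $\sum_jw^*_j=1$, and put $h=\|f^*-f\|$. Then $h^2\le\frac32s_{\mathcal V}^2\le\frac32r$ and $Q(w^*)\le2h^2$.

Fix $j\in\mathcal V$. Comparing $\hat f_j$ with another valid estimate gives $a_j\le\sqrt3s$. Since $e(w^*)\perp L$ and $e_j-e(w^*)\in L$, we have

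$$
h^2=\langle e_j,e(w^*)\rangle=s_j^2w_j^*+K(\mathbf 1_j,w^*).
$$

By (5) and the same orthogonality,

$$
(1-w_j^*)a_j^2=\langle e_j-e(w^*),e(\gamma^j)\rangle=\langle e_j,e(\gamma^j)\rangle=s_j^2+K(\mathbf 1_j,\gamma^j).
$$

Using (3), (4) and $|w_j^*|s_j\le\sqrt2h$, these identities give

$$
|w_j^*(1-w_j^*)a_j^2-h^2|
=|w_j^*K(\mathbf 1_j,\gamma^j)-K(\mathbf 1_j,w^*)|
\le2\varepsilon ha_j+\sqrt2\varepsilon sh\le5\varepsilon sh.
$$

Next put $\theta=(\hat w_j-w_j^*)a_j$. By (5) and (8), $|\theta|\le C\varepsilon\sqrt r$. By (5), $|1-w_j^*|a_j\le\|\hat f_j-f^*\|\le\|e_j\|$, so $|1-2w_j^*|a_j\le2\|e_j\|+a_j\le5s$. Since $r\le s^2$,

$$
|\hat w_j(1-\hat w_j)-w_j^*(1-w_j^*)|\,a_j^2
=|\theta(1-2w_j^*)a_j-\theta^2|\le C\varepsilon s\sqrt r.
$$

Every valid term in the median is therefore within $C\varepsilon s\sqrt r$ of $h^2$. Valid terms form a strict majority of those used, so the same holds for $\hat R$. Finally, (8) gives $0\le\|\hat f-f\|^2-h^2\le C\varepsilon^2r\le C\varepsilon s\sqrt r$. ∎

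### A.2 Proof of Corollary 2

By part 1 of Theorem 1, part 2 applies with probability tending to one. Together with (1), it gives $Q(\hat w)\le(1+o_P(1))s_{\mathcal V}^2$.

By linear independence of the limiting biases, there is $c>0$ such that eventually $\|e(\gamma_{\mathcal I})\|\ge c|\gamma_{\mathcal I}|$ for all $\gamma$. Thus $\hat w_{\mathcal I}=O_P(\omega_n)$, and $\tau=\sum_{\mathcal V}\hat w_j\to1$ in probability. With $w=w^{\mathcal V}$,

$$
Q(\hat w)=\tau^2s_{\mathcal V}^2+\sum_{j\in\mathcal V}(\hat w_j-\tau w_j)^2s_j^2+\|e(\hat w_{\mathcal I})\|^2.
$$

The last two terms must therefore be $o_P(\omega_n^2)$. Hence $\hat w\to w$ in probability and $\hat w_{\mathcal I}=o_P(\omega_n)$. It follows that

$$
\hat f(t,x)-f(t,x)=\sum_{j\in\mathcal V}w_je_j(t,x)+o_P(\omega_n),
$$

and Slutsky's theorem completes the proof. ∎

### A.3 Proof of Theorem 3

Replacing $f$ by its reflection $2f^*-f$ leaves the Gram matrix of the errors unchanged, so it preserves (1). For any output $g$, the excess losses at these two targets average to $\|g-f^*\|^2$. The projections of two targets $f,f'$ onto $\mathcal A$ differ by $P(f-f')$. So if one ensemble is compatible with both targets, every output has excess loss at least

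$$
\tfrac14\|P(f-f')\|^2 \tag{9}
$$

at $f$, at $f'$, or at one of their reflections. Below, $\varphi_0,\dots,\varphi_k$ are orthonormal and $f=0$.

**Part 1.** By scaling, take $s=1$. Put $m=k-V$ and $q=2V-k$, so that $k=2m+q$.

*Case $q>m$.* Let every instrument be valid, with $\hat f_j=\varphi_j$. Let $f'$ be a multiple of $\varphi_1-\varphi_2$ with norm $\varepsilon/(3\sqrt k)$. For the target $f$, the errors are orthonormal. Changing the target to $f'$ moves $e(\gamma)$ by at most $\varepsilon|\gamma|/3$, so (1) still holds. Since $f'\in L$ and $k<3q$, the bound (9) is $\varepsilon^2/(36k)\ge\varepsilon^2/(108q)$.

*Case $q\le m$.* Split the indices into sets $J,J',U$ of sizes $m,m,q$. By continuity, choose $\tau>0$ with

$$
\frac{\tau^2\sqrt q}{\sqrt{\tau^2+1/m}}=\varepsilon.
$$

Then $q\tau^2\le\varepsilon\sqrt{q\tau^2+1}$, which implies $q\tau^2\le\varepsilon+\varepsilon^2\le2\varepsilon$. Set $f'=\tau\varphi_0$ and

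$$
\hat f_j=\begin{cases}\varphi_j,&j\in J,\\ \varphi_j+f'/2,&j\in U,\\ \varphi_j+f',&j\in J'.\end{cases}
$$

For the target $f$, take $\mathcal V=J\cup U$ with unit scales. Put $X=\sum_U\gamma_j$ and $Y=\sum_{J'}\gamma_j$. Then

$$
Q(\gamma)=|\gamma|^2+\tau^2Y^2\ge X^2/q+(\tau^2+1/m)Y^2.
$$

Consequently,

$$
\big|\|e(\gamma)\|^2-Q(\gamma)\big|=\tau^2|X^2/4+XY|
\le\Big(\frac{q\tau^2}4+\frac{\tau^2\sqrt q}{2\sqrt{\tau^2+1/m}}\Big)Q(\gamma)\le\varepsilon Q(\gamma).
$$

By symmetry, (1) also holds for $f'$ with valid set $J'\cup U$. The average over $J'$ minus the average over $J$ lies in $L$. Taking its inner product with $f'$ gives

$$
\|Pf'\|\ge\frac{\tau^2}{\sqrt{\tau^2+2/m}}\ge\frac{\varepsilon}{\sqrt{2q}}.
$$

So (9) is at least $\varepsilon^2/(8q)$.

**Part 2.** Let $\bar\varphi$ be the average of $\varphi_1,\dots,\varphi_{V-1}$. For $\Lambda>0$, set

$$
f'=\frac{\bar\varphi+\varphi_V}2+\frac{\|\bar\varphi-\varphi_V\|}2\varphi_0,\qquad
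\hat f_j=\begin{cases}\varphi_j,&j\le V,\\ f'+\Lambda\varphi_j,&j>V.\end{cases}
$$

The vector $\varphi_V-f'$ is nonzero. It is orthogonal to $\bar\varphi-f'$ and to $\varphi_i-\bar\varphi$ for $i<V$, and hence to $\varphi_i-f'$. So for the target $f'$, condition (1) holds with $\varepsilon=0$ and valid set $\{V,\dots,k\}$. This set has $k-V+1\ge V$ elements.

For the target $f$, take $\mathcal V=\{1,\dots,V\}$ with unit scales. Then $Q(\gamma)\ge|\gamma_{\mathcal V}|^2+\Lambda^2|\gamma_{\mathcal I}|^2$, and

$$
\big|\|e(\gamma)\|^2-Q(\gamma)\big|\le2\sqrt k\,\|f'\|\,|\gamma_{\mathcal V}|\,|\gamma_{\mathcal I}|\le\frac{\sqrt k\,\|f'\|}{\Lambda}Q(\gamma).
$$

The proposed guarantee thus allows excess loss zero at $f'$ and its reflection. It allows excess loss $o(1)$ at $f$ and its reflection as $\Lambda\to\infty$. But $\varphi_V-\bar\varphi\in L$, so for $V\ge3$,

$$
\|Pf'\|\ge\frac{1-1/(V-1)}{2\sqrt{1+1/(V-1)}}\ge\frac15.
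$$

This contradicts (9) for large $\Lambda$. ∎

### A.4 Proof of Proposition 4

Part 1 of Theorem 1 does not depend on Step 2. For the other parts, let $i,j$ be the two valid indices with the smallest scales. By Lemma 7 and the definition of $g_{ij}$, both $\|\rho_i(g_{ij})\|$ and $\|\rho_j(g_{ij})\|$ are at most $4\sqrt2\varepsilon\le6\varepsilon$.

For any other valid $l$, Lemma 8 with groups $\{i\},\{j\},\{l\}$ gives $\|g_{ij}-f^*\|\le110\varepsilon s_l$. By Lemma 7 and (4),

$$
\|\rho_l(g_{ij})\|\le4\varepsilon+110\varepsilon s_l/a_l\le160\varepsilon.
$$

The selected candidate $\tilde f$ therefore has $V$ residuals of norm at most $160\varepsilon$. At least two of them belong to valid indices. Applying Lemma 8 to these two indices and any third valid index gives $\|\tilde f-f^*\|\le C\varepsilon s$. The rest of Appendix A.1 applies with $s^2$ in place of $r$. ∎

### A.5 Proof of Proposition 5

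We use two standard facts.

- If $Y$ is centered Gaussian with covariance $\Gamma$, then $\big|\|Y\|^2-\operatorname{tr}\Gamma\big|\le2\sqrt{\lambda\operatorname{tr}\Gamma^2}+2\lambda\|\Gamma\|$ with probability at least $1-2e^{-\lambda}$ (Laurent and Massart, 2000, Lemma 1).
- A unit sphere in dimension at most $k$ has a $1/4$-net of at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin, 2018, Chapter 4).

Condition on the invalid errors, and let $\varepsilon$ be the smallest constant in (1). It equals the supremum of $\big|\|Y+b\|^2-1\big|$, where $Y=\sum_{\mathcal V}c_je_j/s_j$, the vector $b$ lies in the span of the invalid errors, and $|c|^2+\|b\|^2=1$.

For fixed $(c,b)$, the covariance of $Y$ has trace $|c|^2$ and norm at most $1/d$. The first fact and the Gaussian tail bound for $\langle Y,b\rangle$ give

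$$
\big|\|Y+b\|^2-1\big|\le5\sqrt{\lambda/d}+2\lambda/d
$$

with probability at least $1-4e^{-\lambda}$. By the second fact,

$$
\Pr\big(\varepsilon>10\sqrt{\lambda/d}+4\lambda/d\big)\le4\cdot9^ke^{-\lambda}.
$$

Integrating gives $\mathbb E\varepsilon^2\le Ck/d$. Taking $\lambda=d/1000$ gives $\Pr(\varepsilon>1/2)\le4e^{-d/2000}$.

By part 2 of Theorem 1, the event $\varepsilon\le1/2$ contributes at most $Cks^2/(\ell d)$ to the expected excess loss. On its complement, part 1 bounds the excess loss by $49\sum_{\mathcal V}\|e_j\|^2$. Since $\mathbb E\|e_j\|^4\le3s^4$, Cauchy–Schwarz bounds this contribution by $Cks^2e^{-d/4000}\le Cs^2/d$. As $\ell\le k$, the upper bound follows.

For the converse, the minimax risk for this Gaussian mean is $s^2/k$. The average error $\bar e$ is independent of $L$, which has dimension $k-1$ almost surely. Hence

$$
\mathbb E\|f^*-f\|^2=\mathbb E\|(I-P)\bar e\|^2=\frac{(d-k+1)s^2}{kd}.
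$$

Subtracting this from $s^2/k$ proves the claim. ∎

### A.6 Proof of Proposition 6

Fix any sequence of direct effects satisfying the common bound. Write $e_j=b_j+\xi_j$, where $b_j=\delta_j/\alpha_j$. In stratum $x$, let $\hat M_x=n^{-1}\sum zz^\top$, and let $\hat\alpha_x$ be the estimated first-stage coefficient. The least squares formulas give

$$
\sqrt n\,\xi_j(x)=\frac{[\hat M_x^{-1}W_j(x)]_j}{\hat\alpha_{x,j}},\qquad
W_j(x)=\frac1{\sqrt n}\sum z\,(u-b_j(x)\nu),
$$

with sums over the stratum.

By Hoeffding's inequality and $(\log p)/n\to0$, we have $\hat M_x\to I$ and $\hat\alpha_x\to\alpha$ in probability, uniformly in $x$. Also $p^{-1}\sum_x|W_j(x)|^2=O_P(1)$. Thus

$$
\|\sqrt n\,\xi_j-\zeta_j\|=o_P(1),\qquad\text{where }\zeta_j(x)=[W_j(x)]_j/\alpha_j.
$$

The variables $\zeta_j(x)$ are centered and independent across strata. Their fourth moments are bounded, and their variances are bounded away from zero. For $i\ne j$, we have $\mathbb E\zeta_i(x)\zeta_j(x)=0$, because $\mathbb Ez_iz_j=0$ and $z$ is independent of $(\nu,u)$.

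Put $s_j^2=\mathbb E\|\zeta_j\|^2/n$ for every $j$. Both $\langle\zeta_i,\zeta_j\rangle$ and $\langle\zeta_j,g\rangle$ have variance $O(1/p)$, uniformly over deterministic unit vectors $g$. Consider the vectors $\xi_j/s_j$ together with an orthonormal basis for the span of the $b_j$. There are at most $2k$ of them. By Chebyshev's inequality, their Gram matrix is within $\eta=o_P(1)$ of the identity in operator norm.

It follows that, for all $\gamma$ simultaneously, $\|e(\gamma)\|^2$ lies between $1-\eta$ and $1+\eta$ times

$$
\sum_{j=1}^k\gamma_j^2s_j^2+\Big\|\sum_{j\in\mathcal I}\gamma_jb_j\Big\|^2.
$$

Applying this to $\gamma_{\mathcal I}$ shows that $Q(\gamma)$ satisfies the same bounds. So when $\eta<1$, condition (1) holds with $\varepsilon=2\eta/(1-\eta)=o_P(1)$.

For valid $j$, $s_j^2=\operatorname{Var}(u)/(n\alpha_j^2)$, so $r=O(s_{\mathcal V}^2)$. With probability tending to one, Theorem 1 gives

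$$
\|\hat f-\beta\|^2\le(1+\varepsilon)s_{\mathcal V}^2+C\varepsilon^2r=(1+o_P(1))\,s_{\mathcal V}^2.
$$

The sequence of direct effects was arbitrary, so the bound is uniform. ∎
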